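# Tilting an Approximate Schrödinger Bridge

Claude

*Autonomous unpublished manuscript*

## Abstract

Tilted Schrödinger Bridge Matching (TSBM) steers a pretrained bridge between $p_0$ and $p_1$ toward the target $p_1^r\propto p_1e^r$. Its guarantee requires an exact Schrödinger bridge, while in practice it receives the output of finitely many DSBM iterations. We ask how long pretraining must run before tilting works. For Gaussian marginals with non-commuting covariances, linear rewards and small noise variance $\varepsilon$, the answer is $\Theta(\varepsilon^{-1}\log(1/\varepsilon))$ iterations. With fewer, TSBM diverges exponentially, even though both pretrained marginals and all regressions are exact. The cause is a determinant inequality that singles out optimal transport among straight flows. We also show that arbitrarily weak strongly concave rewards can collapse a nearly exact bridge. Finally, we give a corrector that reaches the tilted target without requiring the pretrained diffusion to be a Schrödinger bridge.

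## 1 Introduction

Schrödinger Bridges (SBs) translate between two distributions with the least control energy. They are commonly learned by Diffusion Schrödinger Bridge Matching (DSBM; Shi et al., 2023; Peluchetti, 2023). When DSBM starts from the independent coupling, every exact iterate has the correct marginals, and further iterations improve only the way these are coupled.

Kholkin et al. (2026a) proposed TSBM to adapt such a model to a reward $r$. They prove convergence when the pretrained model is the exact SB, and apply the method to models trained for 20 DSBM stages.

This raises a question: **how exact must a bridge be before it can be tilted?** The target $p_1^r$ depends only on $p_1$, so one might expect an imperfect coupling to cause at most a small bias. We show that it can destroy convergence. Our contributions are:

1. **Theory.** For Gaussians, we determine the order of the number of DSBM iterations needed before TSBM converges (§3.2). We prove mode collapse for pretrained models arbitrarily close to the SB (§3.3). For non-Gaussian straight flows, we show that the small-noise stages amplify rewards exponentially unless the flow is optimal transport (§3.4).
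2. **Method.** We replace Corrector Matching by a second adjoint pass along the pretrained backward drift. The resulting algorithm converges to $p_1^r$ at an explicit rate, including in the Gaussian settings where TSBM fails (§4).

**Notation.** The reference is the Wiener process with volatility $\sqrt\varepsilon$. The pretrained model is
$$P:\quad \mathrm dX_t=b_t(X_t)\,\mathrm dt+\sqrt\varepsilon\,\mathrm dW_t,\qquad X_0\sim p_0,\quad X_1\sim p_1,$$
on $\mathbb R^d$. We write $\nabla b$ for the Jacobian and $\|\cdot\|$ for the Euclidean or Frobenius norm. Positive constants $c,C$ may change between lines.

## 2 Background

**Controller Matching.** Given a terminal vector field $a$, solve along each path
$$\dot z_t=-\nabla b_t(X_t)^\top z_t,\qquad z_1=a(X_1).$$
Adjoint Matching (Domingo-Enrich et al., 2025) returns the diffusion $P^a$ with initial law $p_0$ and drift $b+\varepsilon w$, where $w_t(x)=\mathbb E_{P^a}[z_t\mid X_t=x]$. In differential form,
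$$\partial_tw+((b+\varepsilon w)\cdot\nabla)w+\nabla b^\top w+\tfrac\varepsilon2\Delta w=0,\qquad w_1=a.\tag{1}$$
For $a=\nabla g$, this is the optimal control for the terminal reward $g$:
$$\frac{\mathrm dP^a}{\mathrm dP}=e^{\alpha(X_0)+g(X_1)},\qquad \alpha(x)=-\log\mathbb E_P[e^{g(X_1)}\mid X_0=x],\qquad w_0=-\nabla\alpha.\tag{2}$$
Its terminal density is $p_1e^{g-Sg}$, where $Sg(y)=-\log\mathbb E_P[e^{\alpha(X_0)}\mid X_1=y]$.

**Corrector Matching.** TSBM regresses the reference score $(X_0-X_1)/\varepsilon$ on $X_1$ under the current model, obtaining $h$. The next terminal field is $\nabla r+h_{\rm old}-h$. We take $h_{\rm old}$ to be the same regression under $P$. This is the true corrector when $P$ is the SB, and it is the only choice for which a zero reward leaves $P$ unchanged. Exact TSBM is then
$$a_0=0,\qquad a_{k+1}(y)=\nabla r(y)+\frac{\mathbb E_P[X_0\mid X_1=y]-\mathbb E_{P^{a_k}}[X_0\mid X_1=y]}{\varepsilon}.\tag{3}$$
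We denote the terminal law at stage $k$ by $q_k$.

**Pretraining.** Start from $\pi_0=p_0\otimes p_1$. Let $\Pi_n$ be the mixture of Brownian bridges with endpoint law $\pi_n$. The next DSBM iterate $P_{n+1}$ has drift
$$\mathbb E_{\Pi_n}\!\left[\frac{X_1-X_t}{1-t}\,\Big|\,X_t=x\right],$$
and $\pi_{n+1}$ is its endpoint law. It has the same time marginals as $\Pi_n$ (Shi et al., 2023, Proposition 2). Throughout, $n$ counts pretraining iterations and $k$ counts tilting stages.

## 3 Tilting an Approximate Bridge

We first reduce the Gaussian problem to one matrix (§3.1), then state the results on divergence (§3.2), collapse (§3.3) and general flows (§3.4). All proofs are in Appendix A.

### 3.1 The stage matrix

Let $p_i=\mathcal N(0,\Sigma_i)$ with $\Sigma_i\succ0$, and let $b_t(x)=A_tx$ with $A_t$ continuous. There are an invertible $J$ and a $\Gamma\succ0$ such that
$$X_1\mid X_0\sim\mathcal N(JX_0,\varepsilon\Gamma),\qquad J\Sigma_0J^\top+\varepsilon\Gamma=\Sigma_1.\tag{4}$$
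The cross term of the joint log-density is $\varepsilon^{-1}x_1^\top\Gamma^{-1}Jx_0$. Hence the coupling is the Schrödinger coupling exactly when $\Gamma=J$. For $r(y)=v^\top y$, the target is $p_1^r=\mathcal N(\Sigma_1v,\Sigma_1)$.

**Proposition 1 (Linear rewards).** *The TSBM stages are $a_k=\sum_{j<k}M^jv$ and $q_k=\mathcal N(\varepsilon\Gamma a_k,\Sigma_1)$, where*
$$M=J^{-1}\Gamma\,(I-\varepsilon\Sigma_1^{-1}\Gamma).\tag{5}$$
*If $\det M>1$, then $\mathrm{KL}(p_1^r\Vert q_k)$ grows exponentially in $k$ for every $v$ outside a proper subspace. The map $a\mapsto v+Ma$ has a fixed point with terminal law $p_1^r$ for every $v$ if and only if $\Gamma=J$.*

The factor $I-\varepsilon\Sigma_1^{-1}\Gamma$ has eigenvalues in $(0,1)$, so TSBM succeeds on the exact bridge. Its margin is only of order $\varepsilon$, however, and $J^{-1}\Gamma$ can overwhelm it. Damping the recursion leaves its fixed points unchanged, so it cannot restore exactness.

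At small noise, DSBM quickly produces nearly straight trajectories. For these, the error in $\det(J^{-1}\Gamma)$ has a definite sign. Let $\mathcal U$ be the set of real matrices with no eigenvalue in $(-\infty,0]$. For $J\in\mathcal U$, define
$$L_t=(1-t)I+tJ,\qquad G(J)=\int_0^1L_t^{-1}L_t^{-\top}\mathrm dt,\qquad \mathcal M(J)=G(J)J^\top.$$
The drift with straight flow $x\mapsto L_tx$ has $J^{-1}\Gamma=\mathcal M(J)$.

**Proposition 2 (Straight flows overcorrect).** *If $J\in\mathcal U$ is symmetric, then $\mathcal M(J)=I$. Otherwise $\det\mathcal M(J)>1$. On every compact subset of $\mathcal U$,*
$$\det\mathcal M(J)\ge1+c\|J-J^\top\|^2,\qquad \|\mathcal M(J)-I\|\le C\|J-J^\top\|.\tag{6}$$

### 3.2 How long to pretrain

**Theorem 1 (Pretraining threshold).** *Fix $\Sigma_0,\Sigma_1\succ0$. There are $c,C,\varepsilon_0>0$ such that the following holds for $\varepsilon<\varepsilon_0$. Run TSBM from $P=P_n$ with reward $r(y)=v^\top y$.*

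*(a) If $\Sigma_0\Sigma_1\ne\Sigma_1\Sigma_0$ and $1\le n\le c\,\varepsilon^{-1}\log(1/\varepsilon)$, then $\mathrm{KL}(p_1^r\Vert q_k)$ grows exponentially in $k$ for every $v$ outside a proper subspace. For $n=1$ this also holds when the covariances commute.*

*(b) If $n\ge C\varepsilon^{-1}\log(1/\varepsilon)$, then $q_k\to\mathcal N(m,\Sigma_1)$ with $\|m-\Sigma_1v\|\le C\varepsilon\|v\|$.*

*(c) If the covariances commute, then $q_k$ converges for every $n\ge2$, though not necessarily to $p_1^r$.*

The exceptional subspace may depend on $n$ and $\varepsilon$. Since it is a subspace, reducing the reward strength does not prevent divergence. Noise is small here relative to the data: after rescaling space, the theorem concerns unit volatility and large covariances.

### 3.3 Mode collapse

The convergence theorem of Kholkin et al. (2026a) concerns rewards that are bounded above. Strongly concave rewards belong to that class, and they exhibit a different failure.

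**Theorem 2 (Collapse).** *Let $p_0=p_1=\mathcal N(0,I)$ and $b_t(x)=A_tx$ with continuous scalar $A_t$. Put*
$$\rho=\exp\int_0^1A_t\,\mathrm dt,\qquad \tau=1-\rho^2,\qquad \nu=\rho^3\tau/\varepsilon.$$
*If $\nu>1$, then for every strongly concave $C^1$ reward,*
$$\limsup_{k\to\infty}\lambda_{\max}(\operatorname{Cov}q_k)\le\frac{\nu\tau^2}{(\nu-1)^2}.\tag{7}$$
*In particular, for small $\varepsilon$:*

*(a) For ordinary bridge matching, $P=P_1$, we have $\nu>1$ and the bound is at most $12\varepsilon^2$.*

*(b) There is such a $P$ with $\mathrm{KL}(P\Vert P^{\rm SB})\le Cd\,\varepsilon^{1/3}$, for which $\nu>1$ and the bound is at most $2\varepsilon^{2/3}$.*

The bound does not depend on the reward. For $r=-\lambda\|y\|^2/2$, the correct covariance is $I/(1+\lambda)$, yet (7) holds however small $\lambda>0$ is. By (b), no KL tolerance on pretraining that is independent of $\varepsilon$ prevents collapse.

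### 3.4 Beyond Gaussians

Let $C_b^\infty$ denote the smooth functions that are bounded together with each derivative.

**Assumption 1 (Smooth small-noise limit).** The fields $\nabla\log p_0$ and $\nabla r$ belong to $C_b^\infty$. The drifts $b=b^\varepsilon$ are bounded in $C_b^\infty([0,1]\times\mathbb R^d)$ and converge locally uniformly to $b^0$ as $\varepsilon\to0$.

Let $\phi_t$ be the flow of $b^0$, and put $F_t=\nabla\phi_t(x)$.

**Theorem 3 (Amplification characterizes optimal transport).** *Under Assumption 1, for each $k$ the first $k$ stages are well defined in $C_b^\infty$ when $\varepsilon$ is small. At $y=\phi_1(x)$,*
$$\lim_{\varepsilon\to0}a_k(y)=\sum_{j<k}M(x)^j\,\nabla r(y),\qquad M(x)=\Big(\int_0^1F_t^{-1}F_t^{-\top}\mathrm dt\Big)F_1^\top.\tag{8}$$
*Suppose the flow is straight, $\phi_t(x)=(1-t)x+tT(x)$. If $T$ is the gradient of a convex function, the limit is $k\nabla r(y)$. Otherwise there is a nonempty open set of points $y$ at which it grows exponentially in $k$, unless $\nabla r(y)$ lies in a proper subspace depending on $y$.*

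## 4 Round-Trip Corrector Matching

Corrector Matching uses the Wiener transition score to describe the dependence between $X_0$ and $X_1$. This description is correct for the SB, but generally not for its approximations. We instead obtain the dependence from the pretrained backward drift $\bar b$, defined by the time reversal $Y_s=X_{1-s}$:
$$\mathrm dY_s=-\bar b_{1-s}(Y_s)\,\mathrm ds+\sqrt\varepsilon\,\mathrm d\bar W_s.\tag{9}$$
The controller carries the terminal field from time 1 to time 0 using $b$. The new corrector carries it back using $\bar b$.

> **Algorithm 1: Round-trip TSBM.** Set $a_1=\nabla r$. For $k=1,2,\dots$:
>
> 1. Fit the controller $w$ for the terminal field $a_k$.
> 2. Sample paths from $P^{a_k}$. Solve $\dot{\bar z}_t=-\nabla\bar b_t(X_t)^\top\bar z_t$ forward from $\bar z_0=w_0(X_0)$.
> 3. Regress $\bar z_1$ on $X_1$, and set $a_{k+1}(y)=\nabla r(y)+\mathbb E_{P^{a_k}}[\bar z_1\mid X_1=y]$.

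**Assumption 2 (Lipschitz drifts and reward).** The drifts $b,\bar b$ and their spatial Jacobians are continuous, and the Jacobians have operator norm at most $\ell$. The reward is $C^1$ with bounded gradient, $p_1e^r$ is integrable, and $\mathrm{KL}(p_1^r\Vert p_1)<\infty$.

**Theorem 4 (Round-trip convergence).** *Under Assumption 2, or for the models and rewards of Theorem 2, the exact updates of Algorithm 1 satisfy*
$$\mathrm{KL}(p_1^r\Vert q_k)\le\frac{(1+\ell)^2\,W_2^2(p_1,p_1^r)}{2\varepsilon k}.$$
*In the setting of Proposition 1, the stage matrix is $I-\varepsilon\Sigma_1^{-1}\Gamma$, so convergence to $p_1^r$ is geometric.*

The round trip thus removes the factor $J^{-1}\Gamma$ from (5). In the setting of Theorem 1, one DSBM iteration now suffices to reach the tilted marginal.

## 5 Related Work

**Reward finetuning of bridges.** Domingo-Enrich et al. (2025) remove the bias of reward finetuning by making the endpoints independent. Liu et al. (2025) retain their dependence and identify controller and corrector updates with Sinkhorn's algorithm. Kholkin et al. (2026a) extend this identification to tilting an exact SB. Our results concern the failure of that hypothesis and do not contradict their theorem. We know of no earlier analysis of TSBM from an approximate bridge.

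**Schrödinger bridge solvers.** Shi et al. (2023) and Peluchetti (2023) prove convergence of the pretraining iteration, and the latter computes it for scalar Gaussians. Kholkin et al. (2026b) and Gentiloni Silveri et al. (2025) give exponential rates under additional hypotheses. The former also introduce the cross-precision $\varepsilon^{-1}\Gamma^{-1}J$ as an "optimality matrix". Hertrich et al. (2025) observe that rectification need not be optimal for non-commuting Gaussians, and suggest that DSBM slows down at small noise. Theorem 1 shows that this residual error makes subsequent tilting diverge, and determines how long it does so.

**Proof techniques.** The triangular determinant bound behind Proposition 2 is of the type studied by Lin (2015). Propagating convexity through Sinkhorn updates, as in Theorem 2, follows Fathi et al. (2020) and Chewi and Pooladian (2023). In Theorem 4, our contribution is the corrector. The rate then follows from the standard Sinkhorn entropy argument (Léger, 2021; Nutz, 2022) and coupling by change of measure (Arnaudon et al., 2006).

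## 6 Discussion

**Potential impact.** Correct marginals do not certify that a bridge can be finetuned by TSBM. Neither do straight trajectories or a small KL distance to the SB. The round-trip corrector removes the need for an optimal coupling, at the cost of one more adjoint solve.

**Limitations and future work.** We study exact population updates and report no experiments. The instability may be mild over a few stages, and we do not claim that it affects the experiments of Kholkin et al. (2026a). Theorem 3 takes $\varepsilon\to0$ before $k\to\infty$, so failure at fixed noise is proved only for Gaussians. Theorem 4 guarantees the terminal marginal and does not make the coupling Schrödinger-optimal for the Wiener reference. It also requires the true time reversal of $P$. Errors in that reversal remain to be analyzed.

## References

- M. Arnaudon, A. Thalmaier, F.-Y. Wang. Harnack inequality and heat kernel estimates on manifolds with curvature unbounded below. *Bull. Sci. Math.*, 2006.
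- S. Chewi, A.-A. Pooladian. An entropic generalization of Caffarelli's contraction theorem via covariance inequalities. *C. R. Math.*, 2023.
- C. Domingo-Enrich, M. Drozdzal, B. Karrer, R. T. Q. Chen. Adjoint Matching. *ICLR*, 2025. arXiv:2409.08861.
- M. Fathi, N. Gozlan, M. Prod'homme. A proof of the Caffarelli contraction theorem via entropic regularization. *Calc. Var. PDE*, 2020.
- M. Gentiloni Silveri, G. Conforti, A. Durmus. Exponential convergence guarantees for Iterative Markovian Fitting. 2025.
- J. Hertrich, A. Chambolle, J. Delon. On the relation between rectified flows and optimal transport. *NeurIPS*, 2025. arXiv:2505.19712.
- S. Kholkin, E. Burnaev, A. Korotin. Tilted Schrödinger Bridge Matching. 2026a. arXiv:2609.34642.
- S. Kholkin et al. Diffusion & adversarial Schrödinger bridges via Iterative Proportional Markovian Fitting. *ICLR*, 2026b. arXiv:2410.02601.
- F. Léger. A gradient descent perspective on Sinkhorn. *Appl. Math. Optim.*, 2021.
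- M. Lin. Determinantal inequalities for block triangular matrices. *Math. Inequal. Appl.*, 2015.
- G.-H. Liu, J. Choi, Y. Chen, B. K. Miller, R. T. Q. Chen. Adjoint Schrödinger Bridge Sampler. *NeurIPS*, 2025.
- M. Nutz. *Introduction to Entropic Optimal Transport*. Lecture notes, 2022.
- S. Peluchetti. Diffusion bridge mixture transports, Schrödinger bridge problems and generative modeling. *JMLR*, 2023.
- Y. Shi, V. De Bortoli, A. Campbell, A. Doucet. Diffusion Schrödinger Bridge Matching. *NeurIPS*, 2023. arXiv:2303.16852.

## A Proofs

### A.1 Proof of Proposition 1

Let $\Phi_{t,s}$ be the fundamental matrix of $A_t$. Then
$$J=\Phi_{1,0},\qquad \Gamma=\int_0^1\Phi_{1,t}\Phi_{1,t}^\top\,\mathrm dt.\tag{10}$$
For constant $a$, the adjoint is deterministic and $w_t=\Phi_{1,t}^\top a$. The control therefore shifts $X_1$ by $\varepsilon\Gamma a$, and
$$\mathbb E_{P^a}[X_0\mid X_1=y]=\Sigma_0J^\top\Sigma_1^{-1}(y-\varepsilon\Gamma a).$$
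So (3) reads $a_{k+1}=v+\Sigma_0J^\top\Sigma_1^{-1}\Gamma a_k$. Substituting $\Sigma_0J^\top=J^{-1}(\Sigma_1-\varepsilon\Gamma)$ gives (5).

If $\det M>1$, there is a complex $\omega\ne0$ with $\omega^*M=\mu\omega^*$ and $|\mu|>1$. Then
$$\omega^*a_k=\frac{\mu^k-1}{\mu-1}\,\omega^*v,\qquad \mathrm{KL}(p_1^r\Vert q_k)=\tfrac12\|\Sigma_1^{-1/2}(\varepsilon\Gamma a_k-\Sigma_1v)\|^2.$$
This proves exponential growth whenever $\omega^*v\ne0$.

Finally, the target mean requires $a=\varepsilon^{-1}\Gamma^{-1}\Sigma_1v$. For this $a$,
$$\varepsilon(a-Ma-v)=(\Gamma^{-1}-J^{-1})J\Sigma_0J^\top v,$$
which vanishes for every $v$ exactly when $\Gamma=J$. ∎

### A.2 Proof of Proposition 2

Since $(tL_t^{-1})'=L_t^{-2}$, we have $\int_0^1L_t^{-2}\mathrm dt=J^{-1}$. Also $J^\top L_t-L_t^\top J=(1-t)(J^\top-J)$. Hence
$$\mathcal M(J)-I=\int_0^1(1-t)\,L_t^{-1}L_t^{-\top}(J^\top-J)L_t^{-1}\,\mathrm dt.$$
This proves the symmetric case and the second inequality in (6).

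Let $K_t$ be any continuous family of invertible complex upper triangular matrices. Factor $\int_0^1K_tK_t^*\mathrm dt=UDU^*$, with $D$ diagonal and $U$ unit upper triangular. Let $E_t$ be the strictly upper part of $U^{-1}K_t$. Reading off the diagonal of $D=\int(U^{-1}K_t)(U^{-1}K_t)^*$ gives
$$\det\int_0^1K_tK_t^*\,\mathrm dt=\prod_i\int_0^1\Big(|(K_t)_{ii}|^2+\sum_{j>i}|(E_t)_{ij}|^2\Big)\mathrm dt.\tag{11}$$

Pass to a unitary Schur basis of $J$, in which transposes become adjoints. Write $J=\Lambda+Z$, where $\Lambda$ is diagonal with entries $\lambda_i=|\lambda_i|e^{\mathrm i\theta_i}$, $|\theta_i|<\pi$, and $Z$ is strictly upper triangular. We have $\det J=\prod|\lambda_i|$ and
$$|\lambda_i|\int_0^1\frac{\mathrm dt}{|1-t+t\lambda_i|^2}=\int_0^\infty\frac{\mathrm ds}{|s+e^{\mathrm i\theta_i}|^2}=\frac{\theta_i}{\sin\theta_i}\ge1+\frac{\theta_i^2}6.$$
Apply (11) to $K_t=L_t^{-1}$. On a compact subset of $\mathcal U$, this gives
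$$\det\mathcal M(J)\ge1+\frac16\sum_i\theta_i^2+c\int_0^1\|E_t\|^2\mathrm dt.$$

With $\Lambda_t=(1-t)I+t\Lambda$, we have $E_tL_t=U^{-1}-I-t\Lambda_t^{-1}Z$. Its $(i,j)$ entry is a constant minus $Z_{ij}\,t/(1-t+t\lambda_i)$. For uniform $t\in[0,1]$, the variance of $t/(1-t+t\lambda)$ is positive and continuous in $\lambda\notin(-\infty,0]$. Therefore
$$\int_0^1\|E_t\|^2\mathrm dt\ge c\int_0^1\|E_tL_t\|^2\mathrm dt\ge c\|Z\|^2.$$
Since $\|J-J^\top\|^2=4\sum_i(\operatorname{Im}\lambda_i)^2+2\|Z\|^2$, the first inequality in (6) follows. ∎

### A.3 Proof of Theorem 1

Write $(J_n,\Gamma_n,M_n)$ for the matrices of $P_n$. All constants are independent of $n$ and $\varepsilon$. Steps 1–4 show that the iterates move slowly and stay in a compact subset of $\mathcal U$ for all time. Steps 5–7 deduce the three claims.

**Step 1: The first iterate.** For a coupling of the form (4), Gaussian conditioning shows that the next DSBM drift is $A_tx$, with
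$$A_t=\big[(J-I)\Sigma_0L_t^\top+\varepsilon t(\Gamma-I)\big]\Sigma_t^{-1},\qquad \Sigma_t=L_t\Sigma_0L_t^\top+\varepsilon t\big(t\Gamma+(1-t)I\big).\tag{12}$$
The independent coupling has $J=0$ and $\varepsilon\Gamma=\Sigma_1$. Let $N=\Sigma_1\Sigma_0^{-1}$, whose eigenvalues $\mu_i$ are positive, and let $F_t=((1-t)^2I+t^2N)^{1/2}$. Then $A_t=\dot F_tF_t^{-1}+O(\varepsilon)$. By (10) and (5),
$$J_1=N^{1/2}+O(\varepsilon),\qquad cI\preceq\Gamma_1\preceq CI,\qquad M_1=\Big(\int_0^1F_t^{-1}F_t^{-\top}\mathrm dt\Big)F_1^\top+O(\varepsilon).$$
Applying (11) in a Schur basis of $N$ yields
$$\lim_{\varepsilon\to0}\det M_1\ge\prod_i\int_0^1\frac{\sqrt{\mu_i}\,\mathrm dt}{(1-t)^2+t^2\mu_i}=\Big(\frac\pi2\Big)^d.$$
This proves (a) for $n=1$.

**Step 2: One later iteration.** For $J\in\mathcal U$, (12) rearranges to
$$A_t=(J-I)L_t^{-1}+\varepsilon t\,L_t^{-1}(\Gamma-J)\Sigma_t^{-1}.\tag{13}$$
The first term has fundamental matrix $L_tL_s^{-1}$. For $J$ in a compact subset of $\mathcal U$ and bounded $\Gamma$, variation of constants gives the next matrices:
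$$J^+\Sigma_0=J\Sigma_0+\varepsilon\int_0^1tJL_t^{-2}(\Gamma-J)L_t^{-\top}\mathrm dt+O(\varepsilon^2),\qquad \Gamma^+=J\mathcal M(J)+O(\varepsilon).\tag{14}$$
Accordingly, define
$$V(J)=\int_0^1tJ^2L_t^{-2}(\mathcal M(J)-I)L_t^{-\top}\mathrm dt.$$
Writing $G=G(J)$, we claim that
$$V+V^\top=\int_0^1JL_t^{-1}GL_t^{-\top}J^\top\mathrm dt-JG-GJ^\top+I.\tag{15}$$
By continuity, it suffices to treat diagonalizable $J$, with spectral projections $R_\lambda$. Put $\lambda_t=1-t+t\lambda$ and
$$f(\lambda,\mu)=\int_0^1\frac{\mathrm dt}{\lambda_t\mu_t},\qquad\text{so that}\qquad(\lambda-\mu)\int_0^1\frac{t\,\mathrm dt}{\lambda_t^2\mu_t}=f-\frac1\lambda.$$
Then $G=\sum f(\lambda,\mu)R_\lambda R_\mu^\top$. The coefficient of $R_\lambda R_\mu^\top$ in $V$ is $\lambda(\lambda f-1)(\mu f-1)/(\lambda-\mu)$, extended continuously to $\lambda=\mu$. Adding the same expression with $\lambda,\mu$ exchanged gives $(\lambda f-1)(\mu f-1)$. This is the coefficient on the right of (15).

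**Step 3: A barrier.** Let $\mathcal O=\{J:J\Sigma_0J^\top=\Sigma_1\}$, a compact set of invertible matrices containing $N^{1/2}$. For $t\in[0,1]$ and a unit vector $u$, set
$$Q(J;t,u)=(1-t)^2u^\top\Sigma_0u+t^2u^\top\Sigma_1u+2t(1-t)\,u^\top J\Sigma_0u.$$
On $\mathcal O$ this equals $\|\Sigma_0^{1/2}L_t^\top u\|^2$. Hence $J\in\mathcal O$ belongs to $\mathcal U$ exactly when $\min_{t,u}Q>0$. We claim that for some $\beta>0$,
$$J\in\mathcal O\cap\mathcal U,\quad \min_tQ(J;t,u)\le3\beta\quad\Longrightarrow\quad u^\top V(J)u\ge1.\tag{16}$$

Put $u_t=L_t^{-\top}u$. Uniformly on $\mathcal O\cap\mathcal U$, the matrices $L_t$ and $J^{-1}$ are bounded, and so $G\succeq cI$. By (15),
$$2u^\top Vu\ge c\int_0^1\|u_t\|^2\mathrm dt-2\int_0^1\langle J^\top u_t,u_t\rangle\,\mathrm dt.$$
Since $u=(1-t)u_t+tJ^\top u_t$, we have $4t(1-t)\langle J^\top u_t,u_t\rangle\le1$. Near $t=0$ and $t=1$, the inverse $L_t^{-1}$ is uniformly bounded. Thus the last integral is bounded above by a constant.

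If (16) failed for every $\beta$, there would be a sequence $(J^j,t^j,u^j)\to(J,t_0,u)$ with $L_{t_0}^\top u=0$ and $\int\|u^j_t\|^2\mathrm dt$ bounded. Necessarily $0<t_0<1$ and $L_t^\top u=(1-t/t_0)u$. Hence $u^j_t\to u/(1-t/t_0)$ for all but finitely many $t$. This limit is not square integrable, contradicting Fatou's lemma.

**Step 4: Uniform control.** Decrease $\beta$ so that $\min Q(N^{1/2};\cdot,\cdot)\ge2\beta$. Let $\mathcal K\subset\mathcal U$ be a compact neighborhood of $\{J\in\mathcal O:\min Q\ge\beta/2\}$. Choose $B$ exceeding both the bound on $\|\Gamma_1\|$ and $1+\max_{\mathcal K}\|J\mathcal M(J)\|$. For small $\varepsilon$, we prove by induction that
$$\min Q(J_n;\cdot,\cdot)\ge\beta,\qquad\|\Gamma_n\|\le B.\tag{17}$$

This holds for $n=1$. Suppose it holds up to $n$. By (4) and the polar decomposition of $\Sigma_1^{-1/2}J_n\Sigma_0^{1/2}$, the matrix $J_n$ is within $O(\varepsilon)$ of some $\hat J_n\in\mathcal O$. Both matrices therefore lie in $\mathcal K$. Equation (14) gives $J_{n+1}=J_n+O(\varepsilon)$ and $\|\Gamma_{n+1}\|\le B$. When $n=1$, this proves (17) at index 2.

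When $n\ge2$, applying (14) at indices $n-1$ and $n$ gives
$$\Gamma_n=J_n\mathcal M(J_n)+O(\varepsilon),\qquad J_{n+1}\Sigma_0=J_n\Sigma_0+\varepsilon V(J_n)+O(\varepsilon^2).\tag{18}$$
Fix $(t,u)$. If $Q(J_n;t,u)\ge2\beta$, then $Q(J_{n+1};t,u)\ge\beta$. Otherwise (16) applies to $\hat J_n$, and
$$Q(J_{n+1};t,u)-Q(J_n;t,u)=2t(1-t)\big[\varepsilon\,u^\top V(\hat J_n)u+O(\varepsilon^2)\big]\ge0.$$
This completes the induction. In particular, $J_n\in\mathcal K$ and $cI\preceq\Gamma_n\preceq CI$ for all $n\ge1$, and (18) holds for all $n\ge2$.

**Step 5: Divergence.** Let $\delta_n=\|J_n-J_n^\top\|$. If the covariances do not commute, then $N$ is not symmetric. Neither is $N^{1/2}$, so $\delta_2\ge c$. By (6), $\|V(J_n)\|\le C\delta_n$. Hence (18) gives
$$\delta_{n+1}+\varepsilon\ge(1-C\varepsilon)(\delta_n+\varepsilon).$$
For a sufficiently small $c$, it follows that $\delta_n\ge\varepsilon^{1/4}$ whenever $2\le n\le c\,\varepsilon^{-1}\log(1/\varepsilon)$. By (5) and (18), $M_n=\mathcal M(J_n)+O(\varepsilon)$. Thus (6) yields
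$$\det M_n\ge1+c\sqrt\varepsilon-C\varepsilon>1.$$
Proposition 1 proves (a).

**Step 6: Convergence.** Let $\pi^*$ be the Schrödinger coupling. Its matrices are $J=\Gamma=J_*$, the positive definite solution of $J_*\Sigma_0J_*+\varepsilon J_*=\Sigma_1$. Put $\mathcal E_n=\mathrm{KL}(\pi_n\Vert\pi^*)$ and $\chi_n=\|\Gamma_n-J_n\|$.

We use the Pythagorean identity (Shi et al., 2023, Lemma 6)
$$\mathrm{KL}(\Pi_n\Vert P^{\rm SB})=\mathrm{KL}(\Pi_n\Vert P_{n+1})+\mathrm{KL}(P_{n+1}\Vert P^{\rm SB}).$$
For our linear drifts it follows from Girsanov's formula, since $\log(\mathrm dP_{n+1}/\mathrm dP^{\rm SB})$ has the same mean under $\Pi_n$ and $P_{n+1}$. The left side equals $\mathcal E_n$, and the last term is at least $\mathcal E_{n+1}$. Because $P_{n+1}$ is Markov, the middle term is at least the conditional mutual information $I_{\Pi_n}(X_0;X_1\mid X_{1/2})$.

Under $\Pi_n$, the precision of $(X_0,X_1)$ given $X_{1/2}$ is
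$$\frac1\varepsilon\begin{pmatrix}D_0&H^\top\\H&D_1\end{pmatrix},\qquad H=I-\Gamma_n^{-1}J_n,$$
where $D_0=I+\varepsilon\Sigma_0^{-1}+J_n^\top\Gamma_n^{-1}J_n$ and $D_1=I+\Gamma_n^{-1}$ are bounded. With $R=D_1^{-1/2}HD_0^{-1/2}$, the mutual information is $-\frac12\log\det(I-RR^\top)\ge\frac12\|R\|^2$. Therefore
$$\mathcal E_n-\mathcal E_{n+1}\ge c\chi_n^2.\tag{19}$$

Next let $Y=\Sigma_0^{1/2}\Gamma_n\Sigma_0^{1/2}+\frac\varepsilon2I$, and define $Y_*$ in the same way from $J_*$. By (4), $\|Y^2-Y_*^2\|\le C\chi_n$. Take the inner product of
$$Y(Y-Y_*)+(Y-Y_*)Y_*=Y^2-Y_*^2$$
with $Y-Y_*$. Since $Y\succeq cI$ and $Y_*\succ0$, we get $\|Y-Y_*\|\le C\chi_n$. Consequently $\|J_n-J_*\|\le C\chi_n$.

The laws $\pi_n$ and $\pi^*$ share their marginals, so only the cross terms contribute to their symmetrized KL divergence:
$$\mathcal E_n\le\mathcal E_n+\mathrm{KL}(\pi^*\Vert\pi_n)=-\varepsilon^{-1}\langle H,(J_n-J_*)\Sigma_0\rangle\le C\chi_n^2/\varepsilon.$$
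Together with (19), this gives
$$\chi_n^2\le C\mathcal E_n\le C\varepsilon^{-1}(1-c\varepsilon)^{n-1}.$$
So $\chi_n\le\varepsilon^2$ once $n\ge C\varepsilon^{-1}\log(1/\varepsilon)$. For such $n$,
$$M_n=I-\varepsilon\Sigma_1^{-1}\Gamma_n+O(\varepsilon^2).$$
The matrix $\Gamma_n^{1/2}M_n\Gamma_n^{-1/2}$ then has operator norm at most $1-c\varepsilon$. The means converge to $\varepsilon\Gamma_n(I-M_n)^{-1}v=\Sigma_1v+O(\varepsilon\|v\|)$, proving (b).

**Step 7: Commuting covariances.** The problem splits into scalar problems with variances $\sigma_0^2,\sigma_1^2$. Put $\eta=\varepsilon/(\sigma_0\sigma_1)$, and let $\rho_n$ be the endpoint correlation. In one dimension $A_t=(\dot\Sigma_t-\varepsilon)/(2\Sigma_t)$, so (12) and (5) give
$$\rho_{n+1}=\exp\!\big(-\tfrac\eta2\psi(\rho_n+\tfrac\eta2)\big),\qquad \psi(x)=\int_0^\infty\frac{\mathrm ds}{s^2+2xs+1},\qquad M_n=\frac{\rho_n(1-\rho_n^2)}\eta.\tag{20}$$
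Using $\rho_0=0$, $\psi(0)=\pi/2$, $\psi(1)=1$ and $\psi'(1)=-1/3$, we find
$$\rho_1=1-\tfrac\pi4\eta+O(\eta^2),\qquad M_2=1-\tfrac{14-\pi}{12}\eta+O(\eta^2).$$
The recursion is increasing and $\rho_1>\rho_0$, so $\rho_n$ increases. The function $\rho(1-\rho^2)$ decreases on $[1/\sqrt3,1]$. Hence $0<M_n\le M_2<1$ for all $n\ge2$, proving (c). ∎

### A.4 Proof of Theorem 2

Under $P$, each endpoint given that the other equals $x$ has law $\mathcal N(\rho x,\tau I)$. Suppose $g$ is $\gamma$-strongly concave with $\gamma\ge0$, and consider the tilt (2).

The Brascamp–Lieb inequality says that an $m$-strongly log-concave law has covariance at most $I/m$. Therefore
$$C_x:=\operatorname{Cov}_{P^{\nabla g}}(X_1\mid X_0=x)\preceq\frac{\tau}{1+\tau\gamma}I.\tag{21}$$
Since $\nabla^2\alpha=\frac{\rho^2}\tau I-\frac{\rho^2}{\tau^2}C_x$, we obtain
$$\gamma'I\preceq\nabla^2\alpha\preceq\frac{\rho^2}\tau I,\qquad\gamma'=\frac{\rho^2\gamma}{1+\tau\gamma}<\frac1\tau.\tag{22}$$

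Write $\alpha=\frac{\gamma'}2\|x\|^2+\varphi$ with $\varphi$ convex, and let $Z$ be standard Gaussian. Completing the square gives
$$-Sg(y)=\frac{\rho^2\gamma'}{2(1-\tau\gamma')}\|y\|^2+\log\mathbb E\exp\varphi\Big(\frac{\rho y}{1-\tau\gamma'}+\sqrt{\frac\tau{1-\tau\gamma'}}\,Z\Big)+\text{const}.$$
The logarithmic term is convex by Hölder's inequality. It is finite almost everywhere because $p_1e^{g-Sg}$ is a density, and hence it is finite everywhere. So $Sg$ is strongly concave with parameter
$$\frac{\rho^2\gamma'}{1-\tau\gamma'}=\frac{\rho^4\gamma}{1+\tau^2\gamma}.$$

The function $e^{-Sg}$ is a Gaussian factor times an everywhere finite Laplace transform. Thus $Sg$ is smooth, and
$$\nabla Sg(y)=\frac\rho\tau\big(\rho y-\mathbb E_{P^{\nabla g}}[X_0\mid X_1=y]\big).$$
Comparing with (3), we get $a_k=\nabla g_k$, where
$$g_0=0,\qquad g_{k+1}=r+\frac\tau{\varepsilon\rho}\,Sg_k.$$
If $r$ is $\lambda$-strongly concave, then $g_k$ is $\gamma_k$-strongly concave, with
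$$\gamma_0=0,\qquad\gamma_{k+1}=\lambda+\frac{\nu\gamma_k}{1+\tau^2\gamma_k}.$$
This sequence increases to a finite limit. Since $\lambda>0$, the limit exceeds $(\nu-1)/\tau^2$.

The conditional mean of $X_1$ given $X_0=x$ has Jacobian $\rho C_x/\tau$. By (21), the Gaussian Poincaré inequality and the law of total variance,
$$\operatorname{Cov}q_k\preceq\Big(\frac1{\gamma_k}+\frac1{\tau^2\gamma_k^2}\Big)I.$$
Letting $k\to\infty$ proves (7).

For (a), equation (20) gives $\tau=\frac\pi2\varepsilon+O(\varepsilon^2)$ and $\nu\to\pi/2$. The claim follows from $(\pi/2)^3/(\pi/2-1)^2<12$.

For (b), take
$$\zeta_t=1-6\varepsilon^{2/3}t(1-t),\qquad A_t=\frac{\dot\zeta_t-\varepsilon}{2\zeta_t}.$$
Then $X_t\sim\mathcal N(0,\zeta_tI)$, so both endpoint marginals are exact. Moreover $\rho=\exp(-\frac\varepsilon2\int_0^1\zeta_t^{-1}\mathrm dt)$. Hence $\tau=(1+o(1))\varepsilon$ and $\nu=1+\varepsilon^{2/3}+O(\varepsilon)$. The bound (7) is therefore $(1+o(1))\varepsilon^{2/3}$.

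Here $J_*=I+O(\varepsilon)$, so by (13) the SB has drift coefficient $O(\varepsilon)$. Since $A_t=O(\varepsilon^{2/3})$, Girsanov's formula gives $\mathrm{KL}(P\Vert P^{\rm SB})\le Cd\,\varepsilon^{4/3}/\varepsilon$. ∎

### A.5 Proof of Theorem 3

**A uniform estimate.** Consider the system
$$\partial_tz+((\beta-\theta\varepsilon z)\cdot\nabla)z=\tfrac\varepsilon2\Delta z+Az+f,\qquad\theta\in\{0,1\},\tag{23}$$
where $\beta,A,f,z_0$ are bounded in $C_b^\infty$ uniformly in $\varepsilon$. For small $\varepsilon$, it has a unique $C_b^\infty$ solution on $[0,1]$, with bounds independent of $\varepsilon$.

Indeed, Picard iteration with the heat kernel gives a unique local solution. The maximum principle bounds $z$. After one differentiation, it bounds $m(t)=\sup\|\nabla z_t\|$ by
$$m(t)\le C+C\int_0^t(1+m+\varepsilon m^2)\,\mathrm ds.$$
For small $\varepsilon$, this keeps $m$ uniformly bounded on $[0,1]$. Each higher derivative satisfies a linear system whose coefficients and forcing involve only lower derivatives. The maximum principle and Grönwall's inequality bound these successively, so the solution extends to $[0,1]$.

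**One stage.** Suppose $a=a^\varepsilon$ is bounded in $C_b^\infty$ and converges locally uniformly to $a^0$. After reversing time, (1) has the form (23). Thus $w$ and $B=b+\varepsilon w$ are uniformly bounded in $C_b^\infty$.

Let $s^a_t$ be the score of $X_t$ under $P^a$. The ratio of the density of $X_t$ to $p_0$ solves a linear parabolic equation with $C_b^\infty$ coefficients and initial value 1. So $s^a\in C_b^\infty$ for each fixed $\varepsilon$. The Fokker–Planck equation gives
$$\partial_ts^a+((B-\varepsilon s^a)\cdot\nabla)s^a=\tfrac\varepsilon2\Delta s^a-\nabla B^\top s^a-\nabla\operatorname{div}B.$$
By time reversal, $n^a_t(y)=\mathbb E_{P^a}[X_0\mid X_t=y]$ satisfies
$$\partial_tn^a+((B-\varepsilon s^a)\cdot\nabla)n^a=\tfrac\varepsilon2\Delta n^a,\qquad n^a_0(y)=y.$$
The uniform estimate applies to $s^a$ and $n^a-\mathrm{id}$. It also applies to their counterparts $s$ and $n-\mathrm{id}$ under $P$.

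Subtracting the two equations shows that $D=(n-n^a)/\varepsilon$ solves
$$\partial_tD+((B-\varepsilon s^a)\cdot\nabla)D=\tfrac\varepsilon2\Delta D+\nabla n\,(w-s^a+s),\qquad D_0=0.$$
So $D$ is uniformly bounded in $C_b^\infty$, and so is the next terminal field $\nabla r+D_1$.

By Arzelà–Ascoli, all these functions have subsequential limits as $\varepsilon\to0$, locally uniformly with their derivatives. The limits solve linear transport equations along $\phi_t$, and are therefore unique. The scores $s^a$ and $s$ have the same limit. The function $n_t$ tends to the inverse of $\phi_t$, and $w_t(\phi_t(x))\to F_t^{-\top}F_1^\top a^0(y)$. Integrating the limiting equation for $D$ gives
$$D_1(y)\to\int_0^1F_t^{-1}F_t^{-\top}F_1^\top a^0(y)\,\mathrm dt=M(x)a^0(y).$$
Induction on $k$ proves (8).

**Straight flows.** Here $F_t=(1-t)I+t\nabla T(x)$ is invertible for every $t$. Hence $\nabla T(x)\in\mathcal U$ and $M(x)=\mathcal M(\nabla T(x))$.

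If $\nabla T$ is symmetric everywhere, it is positive definite. Then $T$ is the gradient of a convex function and $M\equiv I$. Otherwise $T$ is not a gradient, and Proposition 2 gives $\det M>1$ on a nonempty open set. The left-eigenvector argument of A.1 finishes the proof. ∎

### A.6 Proof of Theorem 4

**The corrector computes $\nabla Sg$.** First work under Assumption 2, and let $g$ be $C^1$ with bounded gradient. Both stochastic flows are $C^1$ in their starting points, with Jacobians of operator norm at most $e^\ell$. From a fixed starting point, both have Gaussian tails. We may therefore differentiate the expectations defining $\alpha$ and $Sg$. Both functions are $C^1$ with bounded gradient.

Let $Y^y$ solve (9) from $y$, and put $\Xi_t=\nabla_yY^y_{1-t}$. Then $\dot\Xi_t=\nabla\bar b_t(X_t)\Xi_t$ and $\Xi_1=I$. So $\Xi_t^\top\bar z_t$ is constant in time, which gives $\bar z_1=-\Xi_0^\top\nabla\alpha(X_0)$. By (2),
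$$\nabla Sg(y)=-\frac{\mathbb E\big[e^{\alpha(Y_1^y)}\,\Xi_0^\top\nabla\alpha(Y_1^y)\big]}{\mathbb E\big[e^{\alpha(Y_1^y)}\big]}=\mathbb E_{P^{\nabla g}}[\bar z_1\mid X_1=y].\tag{24}$$

In the setting of Theorem 2, $\Xi_0=\rho I$ and $S$ preserves concavity. By (22), $\nabla\alpha$ has linear growth. Since $Sg$ is finite everywhere, $e^{\alpha(x)-\|x\|^2/(2\tau)}$ has all exponential moments. Gaussian integration by parts then gives (24).

In both cases, $a_k=\nabla g_k$ with $g_0=0$ and $g_{k+1}=r+Sg_k$.

**Entropy decrease.** Let $\mu_k$ be the endpoint law at stage $k$, with $\mu_0$ that of $P$. Put $\tilde\mu_k=\mu_k\,p_1^r/q_k$, and call its first marginal $\tilde p_k$. Since $q_k=p_1e^{g_k-Sg_k}$, the recursion says that $\mu_{k+1}=\tilde\mu_k\,p_0/\tilde p_k$.

Set $d_k=\mathrm{KL}(p_1^r\Vert q_k)$. Data processing gives
$$d_{k+1}\le\mathrm{KL}(\tilde\mu_k\Vert\mu_{k+1})=\mathrm{KL}(\tilde p_k\Vert p_0)\le\mathrm{KL}(\tilde\mu_k\Vert\mu_k)=d_k.$$
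For any coupling $\pi$ of $p_0$ and $p_1^r$, the chain rule gives
$$\mathrm{KL}(\pi\Vert\mu_k)=d_k+\mathrm{KL}(p_0\Vert\tilde p_k)+\mathrm{KL}(\pi\Vert\mu_{k+1}).$$
Summing and using monotonicity,
$$d_0+kd_k\le\mathrm{KL}(\pi\Vert\mu_0).\tag{25}$$

**A comparison coupling.** We may assume $W_2(p_1,p_1^r)<\infty$. Couple $Y_0\sim p_1$ and $Y_0'\sim p_1^r$ optimally, independently of $\bar W$, and put $\xi=Y_0'-Y_0$. Let $Y$ solve (9), and define $Y_s'=Y_s+(1-s)\xi$.

Then $Y_1'=Y_1\sim p_0$. The drift of $Y'$ differs from $-\bar b_{1-s}(Y_s')$ by at most $(1+\ell)\|\xi\|$. Apply Girsanov's theorem conditionally on $(Y_0,Y_0')$, followed by convexity of KL and the chain rule. For $\pi=\operatorname{Law}(Y_1',Y_0')$, this gives
$$\mathrm{KL}(\pi\Vert\mu_0)\le d_0+\frac{(1+\ell)^2}{2\varepsilon}W_2^2(p_1,p_1^r).$$
We have $d_0<\infty$, either by Assumption 2 or because $r$ is bounded above. Substitution into (25) proves the rate.

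Finally, in the setting of Proposition 1, $w_0=J^\top a$ and $\Xi_0=\Sigma_0J^\top\Sigma_1^{-1}$. Hence
$$\bar z_1=\Sigma_1^{-1}J\Sigma_0J^\top a=(I-\varepsilon\Sigma_1^{-1}\Gamma)a.$$
This matrix has eigenvalues in $(0,1)$, and the fixed point satisfies $\varepsilon\Gamma a=\Sigma_1v$. ∎
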